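\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\m}{m}
\DeclareMathOperator{\M}{M}
\DeclareMathOperator{\KL}{KL}
\newcommand{\cS}{\mathcal{S}^\star}
\newcommand{\bg}{\bar\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}

\title{Bandit Pareto Set Identification:\\ the Optimal Error Exponent with a Fixed Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner has $T$ samples to identify the Pareto set of $K$ arms with $D$ objectives, each
$\sigma$-subgaussian. The best known bound on the error probability, due to Kone, Kaufmann and Richert,
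has exponent $T/(144\sigma^2H_2\log K)$, where $H_2$ is a gap-based complexity. We determine the optimal
constant as $K$ grows. Over instances with at most $p$ Pareto optimal arms, the minimax exponent is
$(1+o(1))\,T/(2\sigma^2H_2\log(Kp))$, uniformly in $p$ and in $D\ge2$. In particular, with no assumption
on the Pareto set, $144$ can be replaced by $4+o(1)$ and by nothing smaller. Our algorithm, Verified Gap
Elimination, also attains the optimal exponent $(1+o(1))\,T/(2\sigma^2H\log K)$ for the sum $H$ of the
inverse squared gaps. For every $K$ and every schedule, we further show that the constant of the original
algorithm can be lowered from $144$ to $64$.
\end{abstract}

\section{INTRODUCTION}

When the arms of a bandit are scored on several criteria, there is usually no best arm. The natural target
is then the set $\cS$ of arms that no other arm beats on all criteria. Finding this set from noisy samples
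is the Pareto Set Identification (PSI) problem of \citet{auer}. In its fixed-budget version, the number of
samples $T$ is imposed and the error probability should be as small as possible.

\citet{kone} gave the first algorithms for this version, the Empirical Gap Elimination (EGE) family.
Their main theorem bounds the error of EGE for an arbitrary elimination schedule. With the schedule of
Successive Rejects, it yields the exponent
\[
\frac{T-K}{144\,\sigma^2H_2(\nu)\,\overline{\log}(K)},\qquad
\overline{\log}(K):=\frac12+\sum_{i=2}^K\frac1i .
\]
Their lower bound has exponent $2T/(\sigma^2H(\nu))$, where $H_2\le H\le H_2\log(2K)$. The two are far
apart, and a constant factor in the exponent is a constant factor in the budget needed for a small error.
They also leave open whether several objectives make the problem harder than one.

We close this gap to first order in $K$. We propose Verified Gap Elimination (VGE), which uses EGE to
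guess the means and discards arms only after a test on fresh samples has confirmed the guess. Given an
upper bound $p$ on $|\cS|$, for which $p=K$ is always allowed, VGE has exponent
\[
(1-o(1))\,\frac{T}{2\sigma^2H_2(\nu)\log(Kp)}
\]
(Theorem~\ref{thm:main}). No algorithm does better when $D\ge2$ (Theorem~\ref{thm:lb}). The optimal
constant in front of $H_2\log K$ thus grows from $2$ with one optimal arm to $4$ in general, whereas the
optimal constant in front of $H\log K$ is $2$ in all cases (Corollary~\ref{cor:minimax}). Our $o(1)$ term
decays very slowly, so VGE serves to locate the statistical limit and is not meant for practical values of
$K$. For those, we sharpen the guarantee of EGE itself, for every schedule (Theorem~\ref{thm:ege}).

\paragraph{Related work}
For $D=1$, PSI is best arm identification. Successive Rejects \citep{audibert} and Sequential Halving
\citep{karnin13} have exponents of order $T/(H_2\log K)$, and \citet{carpentier} proved that the logarithm
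is necessary. No algorithm is optimal on all instances at once \citep{degenne,goldberger}, so algorithms
are compared through their worst-case exponent normalized by a complexity \citep{komiyama}. The closest
sharp result is by \citet{khair}. They show that for $D=1$, with the sum of the inverse squared gaps of the
sub-optimal arms as complexity, this minimax value is asymptotic to $1/(2\sigma^2\log K)$. Their analysis
uses the fact that the best arm is rejected only if it falls below all the other active arms. In PSI, one
misleading comparison between two arms can already cause an error.

For $D\ge2$, sharp constants are known in the fixed-confidence setting \citep{crepon}. With a fixed budget,
EGE has been extended to linear models \citep{kone25}, prompt selection \citep{li} and sampling costs
\citep{xue}, and there is a generic conversion of fixed-confidence algorithms that loses logarithmic
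factors \citep{bala}. We know of no earlier improvement of the constant $144$.

VGE borrows two ideas. Guessing, verifying and retrying goes back to feedback coding \citep{yamamoto} and
was used in fixed-confidence pure exploration by \citet{karnin16} and \citet{chen}. Choosing an allocation
that separates given means from every alternative, in proportion to the complexity of that alternative,
is the oracle problem of \citet{komiyama}. Our contributions are an explicit near-optimal allocation of this
kind for PSI, and a way of using it within a fixed budget at no first-order cost.

\section{SETTING}

There are $K\ge2$ distributions $\nu=(\nu_1,\dots,\nu_K)$ on $\mathbb R^D$ with means
$\theta_1,\dots,\theta_K$. Their marginals are $\sigma$-subgaussian, and the coordinates of a sample may be
dependent. The learner adaptively draws at most $T$ independent samples and returns a set $\widehat S_T$.
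Its error probability and its asymptotic exponent are
\[
e_T(\nu):=\mathbb P_\nu(\widehat S_T\ne\cS),\qquad
\Gamma(\nu):=\liminf_{T\to\infty}\frac1T\log\frac1{e_T(\nu)} .
\]
We write $\|\cdot\|$ for the sup norm and $\log$ for the natural logarithm.

A \emph{configuration} is a family $\theta=(\theta_i)_{i\in A}$ of vectors of $\mathbb R^D$ indexed by a
set of arms $A$. For $i,j\in A$, let
\[
\M(i,j):=\max_{d\in[D]}(\theta_i^d-\theta_j^d),\qquad \m(i,j):=-\M(i,j),\qquad
g(i):=\max_{l\in A}\m(i,l)\ge0 .
\]
The last maximum includes $l=i$, and $i^\star$ denotes any maximizer. Arm $i$ is \emph{optimal} if
$g(i)=0$, that is, if no arm is strictly larger in all coordinates. The Pareto set $\cS$ is the set of
optimal arms. The gaps of \citet{auer} are $\Delta_i:=\max_{j\in\cS}\m(i,j)$ for $i\notin\cS$ and
\[
\Delta_i:=\min\Big\{\min_{j\in\cS\setminus\{i\}}\min(\M(i,j),\M(j,i)),\
\min_{j\notin\cS}\big[\M(j,i)^++\Delta_j\big]\Big\}\quad\text{for } i\in\cS,
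\]
with $\min\emptyset=+\infty$. With $\Delta_{(1)}\le\Delta_{(2)}\le\cdots$ the sorted gaps, the two
complexities are
\[
H:=\sum_i\Delta_i^{-2},\qquad H_2:=\max_i\, i\,\Delta_{(i)}^{-2}\le H .
\]
We assume that the true gaps are positive. When these quantities are computed for a configuration $q$ other
than the true means, we write $\M_q$, $g_q$, $\Delta_i(q)$ and so on.

\begin{definition}
A set $A'\subset A$ is \emph{closed} in $A$ if for each $j\in A'$ the maximum $\max_{l\in A}\m(j,l)$ is
attained in $A'$.
\end{definition}

This is the invariant used by \citet{kone}. Closedness is transitive, and restricting a configuration to a
closed set changes neither $g$ nor the status (optimal or not) of the remaining arms.

\section{ALGORITHMS}

\subsection{Empirical Gap Elimination}

Our analysis rests on a symmetric form of Lemma~1 of \citet{kone}, which treats optimal and sub-optimal
arms alike. For $i\neq j$, let
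\[
\tau(i,j):=\M(i,j)^++g(i).
\]

\begin{lemma}\label{lem:tau}
In any configuration, $\Delta_i=\min_{j\ne i}\min(\tau(i,j),\tau(j,i))$ for every arm $i$. Moreover:
\begin{itemize}
\item[(i)] $g(i)\le\Delta_i$, with equality if $i$ is sub-optimal;
\item[(ii)] every maximizer $i^\star$ is optimal and satisfies $\Delta_{i^\star}\le\Delta_i$;
\item[(iii)] if $\Delta_l>\Delta_j$, then $g(j)+\M(j,l)=\tau(j,l)\ge\Delta_l$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:tech}. It follows that restricting to a closed set decreases no gap, and
so increases neither $H$ nor $H_2$.

EGE takes sizes $\lambda_1>\dots>\lambda_{R+1}$ and cumulative sample counts $n_1\le\dots\le n_R$. In
round $r$, each of the $\lambda_r$ arms of the active set $A_r$ is sampled until it has $n_r$ observations.
Let $\widehat\Delta_{i,r}$ be the gaps of the configuration of empirical means on $A_r$. The
$\lambda_{r+1}$ arms with the smallest $\widehat\Delta_{i,r}$ form $A_{r+1}$, and in a tie the empirically
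optimal arms are kept first. Each discarded arm is labeled with its empirical status. In a complete run,
$\lambda_{R+1}\in\{0,1\}$ and a remaining arm is labeled optimal.

For a set $A$ of $k$ arms and $R\le\log_2k$, we denote by $\mathrm{EGE}(A,R,N)$ the run on fresh samples
with
\[
\lambda_r=\lfloor k2^{1-r}\rfloor,\qquad n_r=\lceil N2^r/k\rceil .
\]
It uses at most $\sum_{r\le R}\lambda_rn_r\le2NR+2k$ samples.

\subsection{Verified Gap Elimination}

Let $\eps_K:=100(\log K)^{-1/11}$ and assume $\eps_K<1$. Given $T$ and $p\in[K]$, set
\begin{equation}\label{eq:param}
\eta:=\frac1{\lfloor(\log K)^{1/11}/2\rfloor}\le\frac1{50},\qquad B:=\eta^{-7},\qquad F:=256\eta^{-3},
\qquad U:=\frac{(1-9\eta)T}{\log(Kp)} .
\end{equation}
VGE (Algorithm~\ref{alg:vge}) proceeds by \emph{attempts}, each of which tries to divide the number of
active arms by $2^B$. It needs no knowledge of $\sigma$, $H$ or $H_2$. Apart from sampling, it runs in time
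polynomial in $K$ and $D$.

\begin{algorithm}[ht]
\caption{Verified Gap Elimination (VGE)}\label{alg:vge}
\KwData{budget $T$, bound $p\in[K]$ on the number of optimal arms}
$A\gets[K]$\;
\While{$|A|\ge4^B$}{
 $k\gets|A|$, \ $k'\gets\lfloor k2^{-B}\rfloor$, \ $V\gets U$ if $k'>p$ and $V\gets 2U$ otherwise\;
 \textbf{Guess:} run $\mathrm{EGE}(A,B,\eta V)$, ignore its labels, and let $q_i$ be the last empirical
 mean of arm $i\in A$\;
 Rename the arms $1,\dots,k$ so that $\gamma_i:=\Delta_i(q)$ is non-decreasing\;
 $b\gets\gamma_{k'+1}$, \ $\bg_i\gets\max(\gamma_i,b)$, \ $A'\gets\{i:\gamma_i<b\}$\;
 \textbf{Test:} if $b>0$, draw $\lceil Vw_i\rceil$ fresh samples of each arm $i\in A$
 (Section~\ref{sec:w}), with average $\widehat\theta_i$\;
 \eIf{$b>0$ and $\|\widehat\theta_i-q_i\|\le\eta\bg_i$ for all $i\in A$}{
  \textbf{accept:} label each arm of $A\setminus A'$ with its status in $q$, and set $A\gets A'$\;}{
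  \textbf{reject:} if this is the $F$-th rejection of the run, stop and return $\emptyset$\;}
}
If $|A|\ge2$, label $A$ with $\mathrm{EGE}(A,\lfloor\log_2|A|\rfloor,128U)$. If $|A|=1$, label its arm
optimal\;
\Return the arms labeled optimal
\end{algorithm}

\subsection{Allocation of the Test}\label{sec:w}

The weights $w_i$ depend only on $q$, $k'$ and $\eta$. The complexities of the guess are measured by
\[
h:=\max_{i\in[k]}i/\bg_i^2,\qquad \bar H:=\sum_{i\in[k]}\bg_i^{-2}.
\]
For $t\in\{0,\dots,\eta^{-2}-1\}$, let
\[
u_t:=(1-\eta)^{2t}h,\qquad s_t:=\max\{i:i/\bg_i^2\ge u_t\},\qquad
v_t(l):=\min_{j\le s_t}\tau_q(j,l)\quad(l>s_t).
\]
The first $s_t$ arms show that the guess has complexity at least $u_t$, and $v_t(l)$ measures how far arm
$l$ is from affecting their gaps. Let $\pi_t$ be the permutation of $[k]$ that fixes $1,\dots,s_t$ and
gives the ranks $s_t+1,\dots,k$ to the other arms by increasing $v_t$. Let $t_0$ minimize
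$\sum_{i>s_t}1/(u_t\bg_i^2)$ over $t$. Let $O$ consist of $k'$ arms outside $A'$ that are optimal in $q$,
or of all such arms if there are fewer. Ties and choices are resolved in any fixed way. Then $w_i$ is the
smallest number such that
\begin{align}
w_i&\ge1/\pi_{t_0}(i) &&\text{if } i>k', \tag{W1}\label{W1}\\
w_i&\ge1/(u_{t_0}\bg_i^2) &&\text{if } i>s_{t_0}, \tag{W2}\label{W2}\\
w_i&\ge1/(\eta^2s_t) &&\text{for each } t\le t_0\text{ with }\pi_t(i)\le s_t/\eta^2, \tag{W3}\label{W3}\\
w_i&\ge1/(\eta^2k') &&\text{if } i\in[k']\cup O, \tag{W4}\label{W4}\\
w_i&\ge50/(\bar H\bg_i^2). && \tag{W5}\label{W5}
\end{align}
Only \eqref{W1} has a first-order cost. It is the harmonic allocation of Successive Rejects, except that
the arms beyond $s_{t_0}$ are ranked by their distance to the hard arms and not by their own gaps.

\section{THEORETICAL GUARANTEES}

We begin with EGE. As in \citet{kone}, let
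$\widetilde T(\nu):=\min_{r\in[R]}n_r\Delta^2_{(\lambda_{r+1}+1)}$.

\begin{theorem}\label{thm:ege}
For every $K\ge2$ and every schedule with $\lambda_1=K$ and $\lambda_{R+1}\in\{0,1\}$, EGE satisfies
\[
e_T(\nu)\le K(K-1)RD\exp\Big(-\frac{\widetilde T(\nu)}{64\sigma^2}\Big).
\]
\end{theorem}

Theorem~1 of \citet{kone} gives $2(K-1)|\cS|RD\exp(-\widetilde T/(144\sigma^2))$. Whenever that bound is
at most $1$, its exponential factor is at most $1/K$, and ours is then smaller because $1/64>2/144$. Our
main result goes much further when $K$ is large.

\begin{theorem}\label{thm:main}
Let $D\ge1$, $p\in[K]$ and $\eps_K=100(\log K)^{-1/11}<1$. Let $\nu$ have $\sigma$-subgaussian marginals
and $|\cS|\le p$, and let $T\ge(\log K)^2\max\{K,\sigma^2H_2(\nu)\log(KD)\}$. Then VGE with parameter $p$
uses at most $T$ samples and
\[
e_T(\nu)\le\exp\Big(-\frac{(1-\eps_K)\,T}{2\sigma^2H_2(\nu)\log(Kp)}\Big).
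\]
With $p=K$, which puts no restriction on $\nu$, it satisfies
\[
e_T(\nu)\le\exp\Big(-\frac{(1-\eps_K)\,T}{\sigma^2\min\{4H_2(\nu),\,2H(\nu)\}\log K}\Big).
\]
\end{theorem}

The bounds have no prefactor, and $D$ enters only through the condition on $T$. Table~\ref{tab} compares
the exponents.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Complexity $C$ & Range\\ \hline\hline
EGE-SR \citep{kone} & $144\,H_2\,\overline{\log}(K)$ & all $K$\\ \hline
EGE-SR (Theorem~\ref{thm:ege}) & $64\,H_2\,\overline{\log}(K)$ & all $K$\\ \hline
VGE & $(1+o(1))\min\{4H_2,2H\}\log K$ & $K\to\infty$\\ \hline
VGE, given $|\cS|\le p$ & $(2+o(1))\,H_2\log(Kp)$ & $K\to\infty$\\ \hline
\end{tabular}
\caption{Guarantees of the form $\Gamma(\nu)\ge1/(\sigma^2C)$. EGE-SR is EGE with the Successive Rejects
schedule. The constants in the last two rows are optimal.}\label{tab}
\end{table}

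\subsection{Lower Bound}

Call an instance \emph{Gaussian} if its arms are Gaussian with marginal variances $\sigma^2$.

\begin{theorem}\label{thm:lb}
Let $p\in[K]$, with $D\ge2$ unless $p=1$, and let $\alpha,\beta>0$. Suppose that an algorithm satisfies
$\Gamma(\nu)\ge\alpha/(2\sigma^2H(\nu))$ on all Gaussian instances with one optimal arm, and
$\Gamma(\nu)\ge\beta/(2\sigma^2H_2(\nu))$ on all Gaussian instances with at most $p$ optimal arms. Then
\[
\alpha\big(\log(K/p)-2\big)+\beta\,(2\log p-11)^+\le1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lb}. Taking $\alpha=\beta$, which is allowed since $H_2\le H$, gives
$\beta(\log(Kp)-13)\le1$. Taking $p=1$ and $\beta=\alpha/K$, which is allowed since $H\le KH_2$, gives
$\alpha(\log K-2)\le1$. Together with Theorem~\ref{thm:main}, these two inequalities prove the following.

\begin{corollary}\label{cor:minimax}
As $K\to\infty$, uniformly in $D\ge2$ and $p\in[K]$,
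\[
\sup_{\text{algorithms}}\ \inf_{\nu:|\cS|\le p}H_2(\nu)\Gamma(\nu)=\frac{1+o(1)}{2\sigma^2\log(Kp)},
\qquad
\sup_{\text{algorithms}}\ \inf_{\nu:|\cS|\le p}H(\nu)\Gamma(\nu)=\frac{1+o(1)}{2\sigma^2\log K},
\]
where $\nu$ ranges over instances with $\sigma$-subgaussian marginals. For $p=K$, VGE attains both values
at once.
\end{corollary}

\begin{remark}
The parameter $p$ cannot be removed. An algorithm attaining the first value both for $p=1$ and for
$p=\lceil\sqrt K\rceil$ would make the left side of Theorem~\ref{thm:lb} tend to $1/2+2/3>1$.
\end{remark}

\subsection{Sketch of proof of Theorem~\ref{thm:main}}

Consider one attempt on a set $A$. Let $H(A)$ and $H_2(A)$ be the complexities of the true means restricted
to $A$. Call the attempt \emph{correct} if $A'$ is closed in $A$ and each arm of $A\setminus A'$ has the same
status in $q$ as in the true configuration on $A$. Let
\[
C(A):=\begin{cases}H_2(A)&\text{if $A$ has fewer than $k'$ optimal arms,}\\
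\min\{H(A),2H_2(A)\}&\text{otherwise.}\end{cases}
\]
For the test to accept, the fresh average of arm $i$ must deviate from $\theta_i$ by at least
\[
z_i:=\big(\|\theta_i-q_i\|-\eta\bg_i\big)^+ .
\]
The core of the proof is a deterministic statement, valid however bad the guess is.

\begin{lemma}\label{lem:sound}
For any $q$ with $b>0$, if $\sum_iw_iz_i^2\le(1-16\eta)^2/C(A)$, then the attempt is correct.
\end{lemma}

The difficulty is that the weights are tuned to $q$, while the threshold involves the complexity of the true
means, which could be far smaller. We show that this can only happen if some distant arm has moved enough
to enlarge the gaps of the hard arms. Such an arm leaves small gaps to most of the arms ranked before it, and
\eqref{W1} then makes its move too costly.

A single attempt is rejected with a probability much larger than the target error.

\begin{lemma}\label{lem:reject}
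Given the past, an attempt on $A$ is rejected with probability at most
$2KD(B+1)\exp\big(-\eta^3V/(128\sigma^2H_2(A))\big)$.
\end{lemma}

However, $F$ rejections are less likely than the target error. Each attempt covers only $B$ of the
$\log_2K$ halvings, and $FB$ is negligible compared with $\log K$. The retries therefore use a vanishing share
of the budget. Appendices~\ref{app:vge} and~\ref{app:ege} contain the complete proofs.

\section{CONCLUSION}

We determined the minimax error exponent of fixed-budget PSI to first order in $K$, for both usual
complexities and for every bound on the size of the Pareto set. Measured by $H_2$, a second objective
doubles the required budget in the worst case, and further objectives add nothing at first order. Measured
by $H$, PSI is no harder than best arm identification.

Our upper and lower bounds have relative errors $O((\log K)^{-1/11})$ and $O(1/\log K)$. We did not try to
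optimize the former. An algorithm that approaches the constant $4$ for moderate $K$ remains to be found,
and we do not claim that $64$ is the best constant for EGE.

\appendix

\section{ANALYSIS OF VERIFIED GAP ELIMINATION}\label{app:vge}

\subsection{Properties of the weights}

\begin{lemma}\label{lem:w}
In any attempt with $b>0$:
\begin{itemize}
\item[(a)] for all $t$, we have $s_t>k'$, and $\bg_l=\gamma_l>\gamma_{s_t}$ for $l>s_t$;
\item[(b)] $w_i\ge1/(h\bg_i^2)$ for all $i$, and $w_l\ge1/(u_t\bg_l^2)$ for all $t\le t_0$ and $l>s_t$;
\item[(c)] $\sum_iw_i\le(1+\eta)B\log2+2\eta B$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The set defining $s_t$ is non-empty since $u_t\le h$. As $\bg_1=\dots=\bg_{k'+1}$, its maximum exceeds
$k'$. For $l>s_t$ we have $l/\bg_l^2<u_t\le s_t/\bg_{s_t}^2$, so $\bg_l>\bg_{s_t}$.

(b) For $i\le k'$, use \eqref{W4} and $hb^2\ge k'$. For $k'<i\le s_{t_0}$, \eqref{W1} gives $w_i\ge1/i$.
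This is at least $1/(h\bg_i^2)$, and at least $1/(u_t\bg_i^2)$ if $i>s_t$. For $i>s_{t_0}$, use \eqref{W2}
and $u_{t_0}\le u_t\le h$.

(c) We sum the right sides of the five constraints. For \eqref{W1} we get
$\sum_{i=k'+1}^k1/i\le\log(k/k')$. For \eqref{W2}, fix $i$. The numbers $1/(u_t\bg_i^2)$, over the $t$ with
$s_t<i$, are below $1/i$ and are distinct terms of a geometric sequence of ratio $(1-\eta)^2$. Their sum is
thus at most $1/(\eta i)$, and it is empty if $i\le k'$. Hence
\[
\sum_{t=0}^{\eta^{-2}-1}\ \sum_{i>s_t}\frac1{u_t\bg_i^2}\le\frac{\log(k/k')}{\eta},
\]
and the inner sum at $t_0$ is at most $\eta\log(k/k')$. The constraints \eqref{W3}, \eqref{W4} and
\eqref{W5} contribute at most $\eta^{-6}$, $2\eta^{-2}$ and $50$. We conclude with
$\log(k/k')\le B\log2+1$ and $2\eta^{-2}+52\le\eta^{-6}=\eta B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sound}}

Quantities without the index $q$ refer to the true means on $A=[k]$. Let $G:=H_2(A)$,
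$x_i:=\|\theta_i-q_i\|\le z_i+\eta\bg_i$ and $W:=\sum_iw_iz_i^2$. Since $C(A)\ge G$,
\begin{equation}\label{eq:W}
W\le(1-16\eta)^2/G .
\end{equation}
We use repeatedly that $|\M(i,j)-\M_q(i,j)|\le x_i+x_j$, and that by definition of $G$,
\begin{equation}\label{eq:count}
\text{any set of $n$ arms contains an arm with }\Delta_i\ge\sqrt{n/G}.
\end{equation}

\paragraph{Step 1: the true means are almost as hard as the guess.} We prove
\begin{equation}\label{eq:hard}
G>(1-9\eta)^2h .
\end{equation}
Suppose not, and let $t$ be the largest index in $\{0,\dots,t_0\}$ with $G\le(1-9\eta)^2u_t$. Write
$s,v,\pi$ for $s_t,v_t,\pi_t$, and let $\delta:=\sqrt{s/G}$. Then
$\bg_s\le\sqrt{s/u_t}\le(1-9\eta)\delta$. By \eqref{W3} and \eqref{eq:W},
\begin{equation}\label{eq:core}
z_i\le\eta\delta\ \text{ if }\pi(i)\le s/\eta^2,\qquad\text{and so}\qquad
x_j\le2\eta\delta\ \text{ for } j\le s .
\end{equation}
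Let $y:=\max_{j\le s}(g(j)-g_q(j))$. By \eqref{eq:count}, some $i\le s$ has $\Delta_i\ge\delta$. By
Lemma~\ref{lem:tau}, there is an ordered pair $(j_1,j_2)$ containing $i$ with $\tau_q(j_1,j_2)=\gamma_i$.
Both of its arms have gap at most $\gamma_i$ in $q$, so both lie in $[s]$ by Lemma~\ref{lem:w}(a). Therefore
\[
\delta\le\tau(j_1,j_2)\le\gamma_i+4\eta\delta+y,\qquad\text{which gives}\qquad y\ge5\eta\delta .
\]
Choose $j\le s$ and $l\in A$ with $y=\m(j,l)-g_q(j)$. Then
\[
y\le x_j+x_l-\big(g_q(j)+\M_q(j,l)\big).
\]
The term in parentheses is non-negative, so $l\le s$ would give $y\le4\eta\delta$. Hence $l>s$. By
Lemmas~\ref{lem:tau}(iii) and~\ref{lem:w}(a), this term equals $\tau_q(j,l)\ge v(l)\ge\bg_l$. It follows that
$x_l\ge v(l)+y-2\eta\delta$, and
\begin{equation}\label{eq:far}
z_l\ge(1-\eta)v(l)+y-2\eta\delta\ge(1-\eta)\bg_l+3\eta\delta .
\end{equation}

\emph{Case 1: $t<t_0$.} By maximality of $t$, $G>(1-9\eta)^2(1-\eta)^2u_t$. Lemma~\ref{lem:w}(b) and
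\eqref{eq:far} give
\[
W\ge w_lz_l^2\ge(1-\eta)^2/u_t>(1-11\eta)^2/G,
\]
which contradicts \eqref{eq:W}.

\emph{Case 2: $t=t_0$.} By \eqref{eq:core} and \eqref{eq:far}, $n:=\pi(l)>s/\eta^2$. Let
$\delta':=\sqrt{n/G}$. Then $\delta<\eta\delta'$, and in particular $2\eta\delta\le\eta\delta'$. The $n-s$
arms $l'$ with $s<\pi(l')\le n$ have $w_{l'}\ge1/n$ by \eqref{W1}. By \eqref{eq:W}, at most $\eta^{-2}$ of
them have $z_{l'}>\eta\delta'$. As $\eta^{-2}\le2^B\le k'<s$, the number of the others is at least
$n-2s\ge(1-2\eta^2)n\ge(1-\eta)^2n$. By \eqref{eq:count}, one of these, say $l'$, has
$\Delta_{l'}\ge(1-\eta)\delta'$.

We have $\bg_{l'}\le v(l')\le v(l)$, so $x_{l'}\le\eta\delta'+\eta v(l)$. Let $j'\le s$ satisfy
$\tau_q(j',l')=v(l')$. Then
\[
(1-\eta)\delta'\le\tau(j',l')\le v(l')+x_{j'}+x_{l'}+y\le(1+\eta)(v(l)+y)+2\eta\delta' .
\]
Thus $v(l)+y\ge(1-4\eta)\delta'$, and \eqref{eq:far} gives
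$z_l\ge(1-\eta)(v(l)+y)-\eta\delta'\ge(1-6\eta)\delta'$. By \eqref{W1},
$W\ge z_l^2/n\ge(1-6\eta)^2/G$, which again contradicts \eqref{eq:W}. This proves \eqref{eq:hard}.

\paragraph{Step 2: $A'$ is closed.} Since $1-16\eta\le(1-7\eta)(1-9\eta)$, \eqref{eq:W} and \eqref{eq:hard}
give $W\le(1-7\eta)^2/h$. Lemma~\ref{lem:w}(b) then gives $z_i\le(1-7\eta)\bg_i$ for all $i$. For
$i\in[k']\cup O$, \eqref{W4} gives $z_i^2\le\eta^2k'/h\le\eta^2b^2$. Hence
\begin{equation}\label{eq:x}
x_i\le(1-6\eta)\bg_i\ \text{ for all } i,\qquad x_i\le2\eta\bg_i\ \text{ for } i\in[k']\cup O .
\end{equation}
The arms of $A'$ lie in $[k']$ and have $\bg_i=b$. Let $j\in A'$ and let $j^\circ$ maximize
$\m_q(j,\cdot)$. By Lemma~\ref{lem:tau}(ii), $j^\circ\in A'$. For $l\notin A'$ we have
$\gamma_l\ge b>\gamma_j$, so $\m_q(j,l)\le g_q(j)-\gamma_l$ by Lemma~\ref{lem:tau}(iii). With \eqref{eq:x},
\[
\m(j,l)\le g_q(j)-\gamma_l+2\eta b+(1-6\eta)\gamma_l\le g_q(j)-4\eta b\le\m(j,j^\circ).
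\]
The maximum of $\m(j,\cdot)$ is therefore attained in $A'$.

\paragraph{Step 3: the labels are right.} Call a pair of distinct arms \emph{safe} if
$x_i+x_j<\max(\bg_i,\bg_j)$. Let $i\notin A'$, so that $\bg_i=\gamma_i\ge b$.
\begin{itemize}
\item Suppose that $i$ is optimal in $q$. For $j\ne i$ we have
$\M_q(i,j)=\tau_q(i,j)\ge\max(\bg_i,\bg_j)$. If all pairs containing $i$ are safe, then $\M(i,j)>0$ for all
$j\ne i$, and $i$ is optimal.
\item Suppose that $i$ is sub-optimal in $q$, and let $i^\circ$ maximize $\m_q(i,\cdot)$. By
Lemma~\ref{lem:tau}, $i^\circ$ is optimal in $q$ and $\m_q(i,i^\circ)=\bg_i\ge\bg_{i^\circ}$. If
$\{i,i^\circ\}$ is safe, then $\m(i,i^\circ)>0$, and $i$ is sub-optimal.
\end{itemize}
It is thus enough to show that every pair containing an arm that is optimal in $q$ is safe.

\emph{Case 1: $A$ has fewer than $k'$ optimal arms.} By \eqref{eq:x}, every pair that meets $[k']\cup O$
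is safe. By the first item, all arms of $O$ are optimal, so $|O|<k'$. By the definition of $O$, every arm
that is optimal in $q$ then lies in $A'\cup O\subset[k']\cup O$, as required.

\emph{Case 2: $C(A)=\min\{H(A),2G\}$.} We claim that
\begin{equation}\label{eq:half}
\sum_iz_i^2/\bg_i^2\le(1-7\eta)^2/2 .
\end{equation}
If $C(A)=2G$, the sum is at most $hW\le(1-16\eta)^2h/(2G)$ by Lemma~\ref{lem:w}(b), and \eqref{eq:hard}
gives the claim. Suppose that $C(A)=H(A)$. By \eqref{eq:x}, Lemma~\ref{lem:stab} applies to the reference
configuration $q$ with $a=1$, and gives $\Delta_i\le5\bg_i$. So $\bar H\le25H(A)$, and \eqref{W5} yields
$w_i\ge2/(H(A)\bg_i^2)$. The sum is then at most $H(A)W/2\le(1-16\eta)^2/2$.

By \eqref{eq:half} and the Cauchy--Schwarz inequality, $z_i/\bg_i+z_j/\bg_j\le1-7\eta$ for all $i\ne j$.
Hence $x_i+x_j\le(1-5\eta)\max(\bg_i,\bg_j)$, and all pairs are safe. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

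Every attempt starts with at least $4^B$ arms, and an accepted attempt divides their number by at least
$2^B$. So at most $L:=\lfloor\log_2(K)/B\rfloor$ attempts are accepted, and there are at most $L+F$ attempts.
By \eqref{eq:param}, $\log K\ge2048\eta^{-11}$. This implies
\[
3(L+F)+2\le\log K,\qquad (L+F)(B+1)\le(\log K)^2\le K .
\]

\paragraph{Budget.} By Lemma~\ref{lem:w}(c), an attempt uses at most
\[
(2\eta VB+2k)+\Big(V\sum_iw_i+k\Big)\le(1+7\eta)VB\log2+3K
\]
samples. The $n$-th accepted attempt with $V=2U$ has $2^B\le k'\le p\,2^{-B(n-1)}$, so there are at most
$\log_2(p)/B$ of them. Set aside the terms $3K$ and the term $2K$ of the final call, which add up to at most
$K\log K\le\eta T$. The accepted attempts then use at most $(1+7\eta)U(\log K+\log p)$ samples. The
rejected attempts use at most $2FUB$, and the final call, which has fewer than $2B$ rounds, uses at most
$512UB$. We have $2FUB+512UB\le1024\eta^{-10}U\le\eta U\log K$. The total is always at most
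\[
(1+8\eta)U\log(Kp)+\eta T\le T .
\]

\paragraph{Error.} Let $Y:=U/(\sigma^2H_2(\nu))$. Let $X:=Y/2$ if $p<K$, and
$X:=U/(\sigma^2\min\{H(\nu),2H_2(\nu)\})$ if $p=K$. In both cases $Y/2\le X\le Y$. As
$U\ge T/(4\log K)$, the condition on $T$ gives $Y\ge\log(K)\log(KD)/4$. Hence
\begin{equation}\label{eq:Y}
\eta^3Y/256\ge3\log(KD),\qquad \eta X\ge\log K .
\end{equation}
Call an attempt \emph{valid} if all earlier accepted attempts were correct. In a valid attempt, all earlier
labels are right and $A$ is closed in $[K]$. So $H(A)\le H(\nu)$, $H_2(A)\le H_2(\nu)$, and $A$ has at most
$p$ optimal arms. An error requires one of the following three events.

\emph{A valid attempt is accepted and is not correct.} Condition on the past and on $q$. This fixes the
weights, the $z_i$, and whether the attempt is correct. For each $i$ with $z_i>0$, fix a coordinate $d$ with
$|q_i^d-\theta_i^d|=\|q_i-\theta_i\|$. Acceptance forces $\widehat\theta_i^d$ to deviate from $\theta_i^d$ by
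at least $z_i$ in the direction of $q_i^d$. These events are independent across arms. By Hoeffding's
inequality and Lemma~\ref{lem:sound}, an incorrect attempt is accepted with probability at most
\[
\exp\Big(-\frac{V\sum_iw_iz_i^2}{2\sigma^2}\Big)\le\exp\Big(-\frac{(1-16\eta)^2V}{2\sigma^2C(A)}\Big)
\le e^{-(1-32\eta)X}.
\]
For the last step, if $k'>p$ then $p<K$, $V=U$ and $C(A)\le H_2(\nu)$. Otherwise $V=2U$ and
$C(A)\le\min\{H(\nu),2H_2(\nu)\}$.

\emph{$F$ valid attempts are rejected.} There are at most $(L+F)^F$ choices for their positions. By
Lemma~\ref{lem:reject}, successive conditioning and \eqref{eq:Y}, this event has probability at most
\[
\Big((L+F)\,2KD(B+1)\,e^{-\eta^3Y/128}\Big)^F\le\Big(2K^2De^{-\eta^3Y/128}\Big)^F
\le e^{-F\eta^3Y/256}=e^{-Y}.
\]

\emph{The final call errs on a closed set.} For its schedule, $\lambda_{r+1}+1>k2^{-r}$ and
$n_r\ge128U2^r/k$, so $\widetilde T\ge128U/H_2(\nu)$. By Theorem~\ref{thm:ege} and \eqref{eq:Y}, this event
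has probability at most $K^3De^{-2Y}\le e^{-Y}$.

Summing, $e_T(\nu)\le(L+F+2)e^{-(1-32\eta)X}\le e^{-(1-33\eta)X}$. Finally,
$(1-33\eta)(1-9\eta)\ge1-42\eta$ and $\eta\le2.04(\log K)^{-1/11}$, so that $42\eta\le\eps_K$. Substituting
the value of $U$ in $X$ gives both bounds. \qed

\section{CONCENTRATION RESULTS}\label{app:ege}

The next lemma describes a run of EGE, complete or not, with gaps computed on its initial set $A_1$. The
induction on closedness and the use of the tie-breaking rule follow \citet{kone}. The gain comes from working
with $\tau$, which involves only two comparisons of arms.

\begin{lemma}\label{lem:ege}
Let $0<c\le1/4$ and $\xi_1\ge\dots\ge\xi_R>0$ with $\xi_r\le\Delta_{(\lambda_{r+1}+1)}$. Suppose that in
each round $r$, the empirical means satisfy $|\widehat\M(i,j)-\M(i,j)|<c\xi_r$ for all $i,j\in A_r$. Then
$A_1,\dots,A_{R+1}$ are closed in $A_1$. Moreover, every arm $i$ discarded in round $r$ is labeled correctly
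and has $\Delta_i\ge(1-4c)\xi_r$.
\end{lemma}

\begin{proof}
Assume that $A_r$ is closed, which holds for $r=1$. Hats refer to the empirical configuration on $A_r$. On
$A_r$ we have $|\widehat g-g|<c\xi_r$, and so $|\widehat\tau-\tau|<2c\xi_r$. Let $i$ be discarded in round
$r$. One of the $\lambda_{r+1}+1$ arms of $A_{r+1}\cup\{i\}$, say $a$, has $\Delta_a\ge\xi_r$. By
Lemma~\ref{lem:tau},
\begin{equation}\label{eq:wit}
\widehat\Delta_i\ge\widehat\Delta_a>(1-2c)\xi_r\ge2c\xi_r .
\end{equation}

\emph{Label.} If $i$ were optimal and empirically sub-optimal, then
$\widehat\Delta_i=\widehat g(i)<c\xi_r$. If $i$ were sub-optimal and empirically optimal, then, choosing
$i^\star\in A_r$, we would have $\widehat\Delta_i\le\widehat\tau(i,i^\star)=\widehat\M(i,i^\star)^+<c\xi_r$.
Both contradict \eqref{eq:wit}.

\emph{Closedness.} Suppose that $i$ maximizes $\m(j,\cdot)$ for some $j\in A_{r+1}$, so that
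$\M(j,i)+g(j)=0$. If $\widehat\M(j,i)\ge0$, then
$\widehat\Delta_i\le\widehat\M(j,i)+\widehat g(j)<2c\xi_r$, which contradicts \eqref{eq:wit}. If
$\widehat\M(j,i)<0$, then $j$ is empirically sub-optimal and
$\widehat\Delta_i\le\widehat\tau(j,i)=\widehat g(j)=\widehat\Delta_j$. Arm $i$ is optimal by
Lemma~\ref{lem:tau}(ii), and its label is right, so it is empirically optimal. EGE would then have kept $i$
before $j$, a contradiction. Hence $A_{r+1}$ is closed.

\emph{Gap.} By \eqref{eq:wit}, every ordered pair of $A_r$ containing an arm discarded in round $r$ has
$\tau>(1-4c)\xi_r$. Take any ordered pair of $A_1$ containing $i$, and apply this to the first round
$r'\le r$ in which one of its arms is discarded. We get $\tau>(1-4c)\xi_{r'}\ge(1-4c)\xi_r$, and
Lemma~\ref{lem:tau} concludes.
\end{proof}

Below, the samples of each arm are thought of as drawn in advance, so that the average of its first $n_r$
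samples is defined whether or not it is active.

\subsection{Proof of Theorem~\ref{thm:ege}}

Take $c=1/4$ and $\xi_r=\Delta_{(\lambda_{r+1}+1)}$. For two arms, a coordinate and a round $r$, the error on
the difference of the two averages is $\sigma\sqrt{2/n_r}$-subgaussian. It reaches $\xi_r/4$ in absolute
value with probability at most $2\exp(-n_r\xi_r^2/(64\sigma^2))$. There are $RDK(K-1)/2$ such events. If none
occurs, Lemma~\ref{lem:ege} shows that all discarded arms are labeled correctly. A remaining arm forms a
closed singleton, so it is optimal. \qed

\subsection{Proof of Lemma~\ref{lem:reject}}

Gaps refer to the true means on $A$. Let $G:=H_2(A)$ and $\xi_r:=\sqrt{k2^{-r}/G}$. For the schedule of the
guess, $\xi_r\le\Delta_{(\lambda_{r+1}+1)}$ and $n_r\xi_r^2\ge\eta V/G$. Outside an event of probability at
most $2KDB\exp(-\eta^3V/(128\sigma^2G))$, the average of the first $n_r$ samples of arm $i$ is at distance
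less than $\eta\xi_r/8$ from $\theta_i$, for all $i\in A$ and $r\le B$. Assume that this holds.

Let $E_i:=\max(\Delta_i,\Delta_{(k'+1)})$. By Lemma~\ref{lem:ege} with $c=\eta/4$, an arm discarded in
round $r$ has $\xi_r\le2\Delta_i$. The other arms are last sampled in round $B$, and
$\xi_B\le\Delta_{(k'+1)}$. So $\|q_i-\theta_i\|\le\eta E_i/4$ for all $i$, and Lemma~\ref{lem:stab} gives
$\gamma_i\ge\Delta_i-\eta E_i$. At least $k-k'$ arms have $\Delta_i\ge\Delta_{(k'+1)}$, and these satisfy
$\gamma_i\ge\Delta_i/2$. Therefore $b\ge\Delta_{(k'+1)}/2>0$ and $\bg_i\ge E_i/2$ for all $i$. It follows
that
\[
\|q_i-\theta_i\|\le\eta\bg_i/2\quad\text{for all } i,\qquad h\le4G .
\]
The test can now reject only if $\|\widehat\theta_i-\theta_i\|>\eta\bg_i/2$ for some $i$. By
Lemma~\ref{lem:w}(b), $w_i\bg_i^2\ge1/(4G)$, so this has conditional probability at most
$2KD\exp(-\eta^2V/(32\sigma^2G))$. Adding the two probabilities proves the lemma. \qed

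\section{LOWER BOUND}\label{app:lb}

We prove Theorem~\ref{thm:lb}. The instance has two parts. One is a chain of arms on widely separated
scales, each of which can be raised above all the others. It is taken from the single-objective lower bound
of \citet{goldberger}; see also \citet{carpentier} and \citet{khair}. The other part consists of mutually
incomparable pairs of arms. It needs two objectives and produces the term $2\log p$.

\paragraph{Change of measure.} Let $N_i$ be the number of samples of arm $i$. Lemma~1 of \citet{kaufmann}
states that for two instances with mutually absolutely continuous arms, $\sum_i\bE_\nu[N_i]\KL(\nu_i,\nu_i')$
is at least the binary relative entropy between the probabilities of any observable event under $\nu$ and
under $\nu'$. If the two Pareto sets differ, the event $\{\widehat S_T=\cS(\nu)\}$ gives
\[
\sum_i\bE_\nu[N_i]\KL(\nu_i,\nu_i')\ge(1-e_T(\nu))\log\frac1{e_T(\nu')}-\log2 .
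\]
When $e_T(\nu)\to0$, we deduce
\begin{equation}\label{eq:com}
\liminf_{T\to\infty}\frac1T\sum_i\bE_\nu[N_i]\KL(\nu_i,\nu_i')\ge\Gamma(\nu').
\end{equation}

\paragraph{The instance.} Let $n:=\lfloor p/2\rfloor$, $\zeta:=\sqrt K$, $Z:=2K\zeta$ and $\rho\ge K$. For
$t\in[n]$, let $a_t:=\sqrt{t+1}\le\zeta$. The arms $2t-1$ and $2t$ have covariance $\sigma^2I$ and means
\[
\theta_{2t-1}=(3t\zeta+a_t/2,\ \zeta-3t\zeta,\dots,\zeta-3t\zeta),\qquad
\theta_{2t}=(3t\zeta-a_t/2,\ -3t\zeta,\dots,-3t\zeta),
\]
which lie in $[-Z,Z]^D$. For $i>2n$, let $Z_i:=Z\rho^{2i}$. A sample of arm $i$ consists of $D$ copies of one
$\mathcal N(-Z_i,\sigma^2)$ variable. This instance $\nu$ has positive gaps and $\max(n,1)\le p$ optimal
arms, so $e_T(\nu)\to0$ by assumption.

\paragraph{Step 1: changing a pair.} For $t\in[n]$, let $\nu'$ be obtained by replacing $a_t$ with $-1$.
Arm $2t$ becomes optimal, and $\nu'$ has $n+1\le p$ optimal arms. In $\nu'$ we have $\tau(2t,2t-1)=1$ and
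$\tau(2t',2t'-1)=\sqrt{t'+1}$ for $t'\ne t$. Every other ordered pair $(i,j)$ has $\tau(i,j)\ge\zeta$,
because $g(i)\ge\zeta$ if $i>2n$ and $\M(i,j)\ge\zeta$ otherwise. By Lemma~\ref{lem:tau}, the two smallest
gaps equal $1$, the arms of pair $t'$ have gap $\sqrt{t'+1}$ and rank at most $2(t'+1)$, and the other gaps
are at least $\sqrt K$. So $H_2(\nu')\le2$ and $\Gamma(\nu')\ge\beta/(4\sigma^2)$. Each of the two modified
arms has $\KL(\nu_i,\nu_i')=(1+\sqrt{t+1})^2/(8\sigma^2)$. By \eqref{eq:com},
\begin{equation}\label{eq:pair}
\liminf_{T\to\infty}\frac{\bE_\nu[N_{2t-1}+N_{2t}]}T\ge\frac{2\beta}{(1+\sqrt{t+1})^2}.
\end{equation}

\paragraph{Step 2: raising an arm of the chain.} For $i>p$, let $\nu'$ be obtained by replacing the mean
$-Z_i$ with $\rho Z_i$. Arm $i$ was sub-optimal and now dominates all the other arms. In $\nu'$, the arms
$j\le i$ have gap at least $(\rho-1)Z_i$, and the arms $j>i$ have gap at least $\rho^2Z_i$. As $\rho\ge K$,
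this gives $H(\nu')\le(i+1)/((\rho-1)Z_i)^2$. Since $\KL(\nu_i,\nu_i')=(\rho+1)^2Z_i^2/(2\sigma^2)$,
\eqref{eq:com} yields
\begin{equation}\label{eq:chain}
\liminf_{T\to\infty}\frac{\bE_\nu[N_i]}T\ge\Big(\frac{\rho-1}{\rho+1}\Big)^2\frac{\alpha}{i+1}.
\end{equation}

\paragraph{Step 3: conclusion.} The inequalities \eqref{eq:pair} and \eqref{eq:chain} concern disjoint sets
of arms, so their right sides sum to at most $1$. This holds for every $\rho\ge K$. Letting $\rho\to\infty$,
\[
\alpha\sum_{i=p+1}^K\frac1{i+1}+\beta\sum_{t=2}^{n+1}\frac2{(1+\sqrt t)^2}\le1 .
\]
The first sum is at least $\log\frac{K+2}{p+2}\ge\log(K/p)-2$. The second is non-negative. Since
$(1+\sqrt t)^{-2}\ge t^{-1}-2t^{-3/2}$ and $\sum_{t\ge2}t^{-3/2}\le2$, it is also at least
$2\log\frac{n+2}2-8\ge2\log p-11$. \qed

\section{TECHNICAL LEMMAS}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
We use the triangle inequality $\M(i,l)\le\M(i,j)+\M(j,l)$, that is, $\m(i,l)\ge\m(i,j)+\m(j,l)$. If
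$\m(i^\star,l)>0$ for some $l$, then $\m(i,l)>g(i)$, which is impossible. So $i^\star$ is optimal, and
$\Delta_i=g(i)$ when $i$ is sub-optimal.

Let $i$ be sub-optimal. Then $\tau(i,j)\ge g(i)$, with equality for $j=i^\star$. Also
$\tau(j,i)\ge\M(j,i)+\m(j,i^\star)\ge\m(i,i^\star)=g(i)$. This proves the formula for $i$.

Let $i$ be optimal, so that $\tau(i,j)=\M(i,j)$. By definition, $\Delta_i$ is the minimum of the $\tau(j,i)$
over all $j\ne i$ and of the $\tau(i,j)$ over optimal $j\ne i$. It remains to check that
$\tau(i,j)\ge\Delta_i$ for sub-optimal $j$. If $j^\star=i$, then $\M(i,j)\ge\m(j,i)=\tau(j,i)$. Otherwise
$\M(i,j)\ge\M(i,j^\star)-\M(j,j^\star)\ge\tau(i,j^\star)$.

Item (i) is now clear. For (ii), if $i^\star\ne i$ then $\Delta_{i^\star}\le\tau(i,i^\star)=g(i)\le\Delta_i$.
For (iii), $\tau(j,l)\ge\Delta_l>\Delta_j\ge g(j)$ forces $\M(j,l)>0$.
\end{proof}

The last lemma shows that the gaps are stable when each arm moves in proportion to its own gap.

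\begin{lemma}\label{lem:stab}
Let $\theta$ and $\theta'$ be configurations on the same set of at least two arms. Let $a\in[0,1]$, $b\ge0$
and $E_i:=\max(\Delta_i(\theta),b)$. If $\|\theta_i'-\theta_i\|\le aE_i$ for all $i$, then
$|\Delta_i(\theta')-\Delta_i(\theta)|\le4aE_i$ for all $i$.
\end{lemma}

\begin{proof}
Primes refer to $\theta'$. For the upper bound, let $(j_1,j_2)$ contain $i$ and satisfy
$\tau(j_1,j_2)=\Delta_i$. Then $\Delta_{j_1},\Delta_{j_2}\le\Delta_i$, so
$\M'(j_1,j_2)^+\le\M(j_1,j_2)^++2aE_i$. We claim that for every arm $l$,
\[
\m(j_1,l)+aE_l\le g(j_1)+aE_i .
\]
This is clear if $E_l\le E_i$. Otherwise $E_l=\Delta_l>\Delta_{j_1}$, and Lemma~\ref{lem:tau}(iii) gives
$\m(j_1,l)\le g(j_1)-E_l$. The claim implies $g'(j_1)\le g(j_1)+2aE_i$, and hence
$\Delta_i'\le\tau'(j_1,j_2)\le\Delta_i+4aE_i$.

The lower bound is trivial if $a\ge1/4$, as gaps are non-negative. Let $a<1/4$, let $(j_1,j_2)$ be any
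ordered pair containing $i$, and let $x:=\tau(j_1,j_2)\ge\Delta_i$. By Lemma~\ref{lem:tau}, the arms $j_1$,
$j_2$ and $j_1^\star$ have gap at most $x$. Therefore
\[
\tau'(j_1,j_2)\ge\M'(j_1,j_2)^++\m'(j_1,j_1^\star)\ge x-4a\max(x,b)\ge\Delta_i-4aE_i,
\]
because $x\mapsto x-4a\max(x,b)$ is non-decreasing. We conclude by taking the minimum over the pairs.
\end{proof}

\end{document}
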